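# Strong Lower Bounds on Rate of Convergence of Cutting Plane Methods with Bounded Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cutting plane methods (CPM) such as SVM-Perf and BMRM train a linear Support Vector Machine (SVM) to accuracy $\epsilon$ in $O(1/(\lambda\epsilon))$ iterations. Zhang, Saha and Vishwanathan [1] proved an $\Omega(1/\epsilon)$ lower bound for the version that solves its inner problem exactly. Their example changes with $\epsilon$, has unbounded data, and needs adversarial subgradients. In this paper we remove all three restrictions. For each $\lambda\le1/16$ we construct one distribution on the unit ball of $\ell_2$ on which the method, started at zero, needs $\Omega(1/(\lambda\epsilon))$ iterations for *every* small $\epsilon$. The subgradient is unique at each iterate. The construction also gives lower bounds of the same order for CPM stabilized by a line search, a proximal term or a trust region.

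## 1 Introduction

A linear SVM is trained by solving

$$\min_{\mathbf w}J(\mathbf w):=\frac\lambda2\|\mathbf w\|^2+R(\mathbf w),\qquad R(\mathbf w):=\mathbb E_{(\mathbf x,y)\sim P}\,[1-y\langle\mathbf w,\mathbf x\rangle]_+,\tag{1}$$

where $y\in\{-1,+1\}$. For a finite training set, $P$ is uniform on the examples. Widely used CPM for this problem include SVM-Perf [2], its generalization BMRM [3], and the line search variant OCAS [4]. Their rates are studied under one of two assumptions, of which the first implies the second with $G=1$:

- **A1:** Every example satisfies $\|\mathbf x\|\le1$.
- **A2:** The subgradients of $R$ have norm at most $G$.

Zhang et al. [1] distinguish *weak* lower bounds, where the hard problem may depend on $\epsilon$, from *strong* ones, where a single problem is hard at all accuracies. They give a strong bound for ls-bmrm, which only performs a line search on its inner problem. For the exact method, qp-bmrm, they give a weak bound with data of norm about $1/\epsilon$, on which **A2** holds locally (see also [5]). They leave open both the rate under **A1** and the existence of a strong bound.

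We prove a strong bound under **A1**, which answers both questions. Its distribution has countably many atoms, and no finite training set can give a strong bound (Section 3).

In the dual, qp-bmrm is the fully corrective Frank–Wolfe method [6], whose standard lower bounds rest on a large supply of orthogonal vertices [7]. The closest strong bound that we know is due to Pokutta [8, Theorem 7.3]. He gives one weakly compact set in Hilbert space, with unique linear minimizers, on which Frank–Wolfe methods have error $\Omega(1/k)$ at every step. Under **A1**, however, the subgradients lie in a norm-compact set, so there is no infinite supply of orthogonal cuts of fixed length.

We instead make the solver count in binary, repeatedly and on the same bits. The cuts of the counter are perturbed versions of the known cover inequalities for lexicographic orderings [9, 10]. Related inequalities give exponentially long cutting plane runs in integer programming [11]. Exponential examples are also known for Kelley's method [12, Section 3.3.2] and Wolfe's algorithm [13]. Our treatment of stabilized methods uses the classical observation that a bundle method at a kink solves a minimum norm problem [14].

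**Notation:** Vectors are bold, $[s]_+:=\max(s,0)$, and logarithms have base 2. The minimizer of $J$ is $\mathbf w^*$. An example is *tied* at $\mathbf w$ if $y\langle\mathbf w,\mathbf x\rangle=1$. We write
$$\Gamma(k):=\lambda k+\log^3(2k).$$

Section 2 describes the solvers and Section 3 the types of bounds. Section 4 presents the hard problems, and Section 5 concludes. The analysis of the counter is in Appendix B.

## 2 BMRM and Its Stabilized Variants

Having computed subgradients $R'(\mathbf w_t)$ for $t<k$, BMRM forms the model

$$J_k(\mathbf w):=\frac\lambda2\|\mathbf w\|^2+\max_{0\le t<k}\{R(\mathbf w_t)+\langle R'(\mathbf w_t),\mathbf w-\mathbf w_t\rangle\}.\tag{2}$$

The method qp-bmrm takes $\mathbf w_k=\operatorname{argmin}J_k$. It stops once

$$\epsilon_k:=(\text{smallest value of }J\text{ found so far})-\min_{\mathbf w}J_k(\mathbf w)\tag{3}$$

is at most $\epsilon$. The following guarantee does not depend on the dimension.

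**Theorem 1 ([3])** *Under* **A2** *and for $\epsilon<4G^2/\lambda$, qp-bmrm stops within $\log\frac{\lambda J(\mathbf 0)}{G^2}+\frac{8G^2}{\lambda\epsilon}-1$ steps.*

A *stabilized CPM* also keeps a center $\bar{\mathbf w}$, initially $\mathbf w_0$. At step $k$ it chooses $\rho_k\ge0$ and $\tau_k\in(0,1]$ by any rule, and computes

$$\tilde{\mathbf w}_k=\operatorname*{argmin}_{\mathbf w}\Big\{J_k(\mathbf w)+\frac{\rho_k}2\|\mathbf w-\bar{\mathbf w}\|^2\Big\},\qquad \mathbf w_k=(1-\tau_k)\bar{\mathbf w}+\tau_k\tilde{\mathbf w}_k.\tag{4}$$

Between these two computations it may move the center to any point of strictly smaller objective on the ray from $\bar{\mathbf w}$ through $\tilde{\mathbf w}_k$.

OCAS is the case $\rho_k=0$ with an exact line search for the center. The case $\tau_k=1$ contains the proximal bundle methods built on (2). By Lagrange duality, it also contains the variants that use a Euclidean trust region or project the center onto a level set of $J_k$ [15, Chapter XV].

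If examples are tied at the starting point, we assume that the first subgradient counts either all of them or none. No other ties will occur.

## 3 Upper and Lower Bounds

Let $T(\epsilon;J,A)$ be the first $k$ at which algorithm $A$ has $J(\mathbf w_k)-J(\mathbf w^*)\le\epsilon$. Following [1], a function $h$ is

- a **strong lower bound (SLB)** if a single $J$ has $T(\epsilon;J,A)\ge h(\epsilon)$ for all small $\epsilon$;
- a **weak lower bound (WLB)** if each small $\epsilon$ admits some $J_\epsilon$ with $T(\epsilon;J_\epsilon,A)\ge h(\epsilon)$.

An unbounded SLB for qp-bmrm requires infinitely many examples. With $n$ examples, the numbers $1-y_i\langle\mathbf w,\mathbf x_i\rangle$ have at most $3^n$ sign patterns, and a cut is exact at all points that share the pattern of the point where it was taken. So as soon as a pattern repeats, $J_k(\mathbf w_k)=J(\mathbf w_k)$ and $\mathbf w_k$ is optimal. We therefore allow countably supported distributions on $\ell_2$.

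| Algorithm | Upper bound | SLB | WLB |
|---|---|---|---|
| ls-bmrm | $O(1/\epsilon)$ [3] | $\Omega(1/\epsilon)$ [1] | $\Omega(1/\epsilon)$ [1] |
| qp-bmrm | $O(1/\epsilon)$ [3] | $\Omega(1/\epsilon)$, Theorem 2 | $\Omega(1/\epsilon)$, Corollary 5 |
| OCAS | $O(1/\epsilon)$ [4] | $\Omega(1/\epsilon)$ for the gap (3), Theorem 6 | $\Omega(1/\epsilon)$, Theorem 7 |

Table 1: Bounds under **A1**. The lower bounds carry over to **A2**. The WLBs hold on finite training sets.

## 4 Constructing Lower Bounds

### 4.1 Strong Lower Bounds for Solving Linear SVMs using qp-bmrm

**Theorem 2** *There are absolute constants $c_0,c_1>0$ such that for every $\lambda\in(0,\frac1{16}]$ some countably supported distribution $P_\lambda$ satisfying* **A1** *has the following property. When qp-bmrm starts at $\mathbf w_0=\mathbf 0$, no example is tied at any iterate, and*

$$J(\mathbf w)-J(\mathbf w^*)\ge\frac{c_0}{\lambda k+\log^3(2k)}\qquad\text{for all }k\ge1\text{ and }\mathbf w\in\operatorname{conv}\{\mathbf w_1,\dots,\mathbf w_k\}.$$

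*Hence $\liminf_k k\,(J(\mathbf w_k)-J(\mathbf w^*))\ge c_0/\lambda$, and $T(\epsilon;J,\text{qp-bmrm})\ge c_1/(\lambda\epsilon)$ for all $\epsilon\le c_1/\log^3(1/\lambda)$.*

This matches Theorem 1 in both $\lambda$ and $\epsilon$. We use two lemmata. The first concerns the following recursion, for a family $(\mathbf z_i)$ with summable norms:

$$\mathbf a_1=\frac12\sum_i\mathbf z_i,\quad \mathbf u_k=\operatorname{argmin}\{\|\mathbf u\|:\langle\mathbf a_t,\mathbf u\rangle\ge1\ \forall t\le k\},\quad \mathbf a_{k+1}=\sum_{i:\langle\mathbf z_i,\mathbf u_k\rangle<0}\mathbf z_i.\tag{5}$$

Note that $\mathbf u_1=\mathbf a_1/\|\mathbf a_1\|^2$ and that $\|\mathbf u_k\|$ is nondecreasing.

**Lemma 3** *There is an absolute constant $C\ge1$ such that for every $\lambda\in(0,1]$ there is a countable family in $\ell_2$ for which (5) is defined for all $k$, and:*

*(a) $\langle\mathbf z_i,\mathbf u_k\rangle\ne0$ for all $i,k$, and $\langle\mathbf a_{k+1},\mathbf u_k\rangle\le-1/C$;*

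*(b) $\|\mathbf a_1\|^2<\lambda$ and $\sum_i(\|\mathbf z_i\|+|\langle\mathbf z_i,\mathbf u_1\rangle|)\le C$;*

*(c) $\lambda\|\mathbf u_k\|^2\le C\,\Gamma(k)$;*

*(d) only $O(\log^2(2k))$ of the $\mathbf z_i$ occur in the sums $\mathbf a_2,\dots,\mathbf a_{k+1}$, and they span $O(\log(2k))$ dimensions.*

The proof is in Appendix B. We now turn such a family into a dataset.

Choose numbers $\ell_i\ge\|\mathbf z_i\|+|\langle\mathbf z_i,\mathbf u_1\rangle|$ with finite sum $M$. Then $M\ge2\langle\mathbf a_1,\mathbf u_1\rangle=2$. Put $\theta=1/(16M)$ and $\eta=\sqrt{\lambda/8}$, and fix $\zeta\in[0,\theta\|\mathbf a_1\|]$. Adjoin orthonormal vectors $\mathbf e,\mathbf e'$ orthogonal to all $\mathbf z_i$, and define

$$\bar{\mathbf a}=\theta\mathbf a_1+\zeta\mathbf e',\qquad\mathbf d^\pm=\bar{\mathbf a}\pm\eta\mathbf e,\qquad\mathbf w^\circ=\mathbf d^+/\lambda,$$

$$\mathbf h_i^\pm=\frac{\eta\ell_i}M\mathbf e\pm\frac\theta2\mathbf z_i,\qquad q_i^\pm=\langle\mathbf h_i^\pm,\mathbf w^\circ\rangle=\frac{\ell_i}{8M}\pm\frac{\theta^2}{2\lambda}\langle\mathbf z_i,\mathbf a_1\rangle.\tag{6}$$

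Let the product $y\mathbf x$ equal $\mathbf h_i^\pm/q_i^\pm$ with probability $q_i^\pm$, and $\mathbf x_*:=\frac83\bar{\mathbf a}$ with probability $\frac34$. The label is an independent fair sign.

This is a distribution satisfying **A1**. Indeed, $|\langle\mathbf z_i,\mathbf a_1\rangle|\le\lambda\ell_i$ and $\lambda\le\frac1{16}$ give
$$q_i^\pm\ge\frac{\ell_i}M\Big(\frac18-\frac1{1024}\Big)>\frac{3\ell_i}{32M}\ge\|\mathbf h_i^\pm\|.$$
Moreover, the $q_i^\pm$ sum to $\frac14$, and $\|\bar{\mathbf a}\|^2\le2\theta^2\lambda\le\lambda/512$.

At $\mathbf w^\circ+\mathbf v$, the example $\mathbf h_i^\pm/q_i^\pm$ contributes $[-\langle\mathbf h_i^\pm,\mathbf v\rangle]_+$ to the risk. The identity $[-a-b]_++[-a+b]_+=-a+\max(|a|,|b|)$ therefore yields

$$J(\mathbf w^\circ+\mathbf v)\ge J(\mathbf w^\circ)+\frac\lambda2\|\mathbf v\|^2+\Psi(\mathbf v),\tag{7}$$

where

$$\Psi(\mathbf v):=\sum_i\max\Big\{\frac{\eta\ell_i}M|\langle\mathbf e,\mathbf v\rangle|,\ \frac\theta2|\langle\mathbf z_i,\mathbf v\rangle|\Big\}-\langle\bar{\mathbf a},\mathbf v\rangle.$$

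Equality holds in (7) whenever $\langle\mathbf x_*,\mathbf w^\circ+\mathbf v\rangle<1$. This includes the ball $\|\mathbf v\|\le\|\mathbf w^\circ\|$, because $\|\mathbf d^+\|^2\le\lambda/4$ gives $2\|\mathbf x_*\|\|\mathbf w^\circ\|<1$.

The second lemma shows that a CPM on this dataset carries out (5).

**Lemma 4** *Let $\mathbf w_0\in\{\mathbf 0,\mathbf w^\circ\}$, and let $\mathbf w_1,\dots,\mathbf w_k$ be given by (4) with center $\mathbf w^\circ$. Then no example is tied at $\mathbf w_k$, and*

$$\mathbf w_k=\mathbf w^\circ+\frac{\tau_k}{\lambda+\rho_k}\mathbf d_k,\qquad\min J_k=J(\mathbf w^\circ)-\frac{\|\mathbf d_k\|^2}{2\lambda},$$

*where $\mathbf d_1\in\{\mathbf d^+,\mathbf d^-\}$ and $\mathbf d_k=\theta\mathbf u_{k-1}/\|\mathbf u_{k-1}\|^2+\zeta\mathbf e'$ for $k\ge2$. Every point of $\operatorname{conv}\{\mathbf d_1,\dots,\mathbf d_k\}$ has norm at least $\|\mathbf d_k\|\ge\theta/\|\mathbf u_k\|$.*

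**Proof** Say that a cut *has vector* $\mathbf d$ if the cut plus the regularizer equals $J(\mathbf w^\circ)+\frac\lambda2\|\mathbf v\|^2-\langle\mathbf d,\mathbf v\rangle$ at $\mathbf w^\circ+\mathbf v$. Since $\Psi$ is positively homogeneous, a cut taken without ties at $\|\mathbf v\|\le\|\mathbf w^\circ\|$ has vector $-\nabla\Psi(\mathbf v)$.

We have $\langle\mathbf h_i^\pm,\mathbf d^+\rangle=\lambda q_i^\pm>0$ and $\langle\mathbf h_i^\pm,\mathbf d^-\rangle=-\lambda q_i^\mp<0$. Together with Lemma 3(a), this excludes ties in each of the following cases.

- If $\mathbf v$ is a positive multiple of $\mathbf d^+$, the cut has vector $\mathbf d^-$.
- If $\mathbf v$ is a positive multiple of $\mathbf d^-$ or of $-\mathbf d^+$, it has vector $\mathbf d^+$.
- If $\mathbf v$ is a positive multiple of $\mathbf d_j$ with $j\ge2$, it has vector
$$\bar{\mathbf a}-\frac\theta2\sum_i\operatorname{sign}\langle\mathbf z_i,\mathbf u_{j-1}\rangle\,\mathbf z_i=\theta\mathbf a_j+\zeta\mathbf e'.$$

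In particular the cut at $\mathbf 0$ has vector $\mathbf d^+$. The cut at $\mathbf w^\circ$ has vector $\mathbf d^+$ if the tied examples are counted, and $\mathbf d^-$ otherwise. Call the first vector $\mathbf d_1$.

By Fact 2 of Appendix A, the two formulas of the lemma hold with $\mathbf d_k$ the shortest point in the convex hull of the first $k$ cut vectors. This point is no longer than $\mathbf d_1$, so $\mathbf w_k$ stays in the ball.

By induction, the vectors at step $k\ge2$ are $\mathbf d^+$, $\mathbf d^-$ and $\theta\mathbf a_j+\zeta\mathbf e'$ for $2\le j<k$. Deleting the $\mathbf e$ component maps their hull onto its subset $\theta\operatorname{conv}\{\mathbf a_1,\dots,\mathbf a_{k-1}\}+\zeta\mathbf e'$ and does not increase norms. Fact 1 now identifies $\mathbf d_k$. The last claim holds because the hulls are nested. ■

**Proof of Theorem 2** Define $P_\lambda$ by taking $\zeta=0$ and the smallest allowed $\ell_i$, so that $\theta\ge1/(16C)$. Since $\mathbf a_1=\frac12\sum_i\mathbf z_i$, we have $\Psi\ge0$. Hence $\mathbf w^*=\mathbf w^\circ$ by (7).

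Lemma 4 with $\rho_k=0$ and $\tau_k=1$ describes qp-bmrm. Every $\mathbf w\in\operatorname{conv}\{\mathbf w_1,\dots,\mathbf w_k\}$ thus satisfies

$$J(\mathbf w)-J(\mathbf w^*)\ge\frac{\|\mathbf d_k\|^2}{2\lambda}\ge\frac{\theta^2}{2\lambda\|\mathbf u_k\|^2}\ge\frac{\theta^2}{2C\,\Gamma(k)}.\tag{8}$$

For the bound on $T$, first note that $J(\mathbf 0)-J(\mathbf w^*)\ge\frac\lambda2\|\mathbf w^\circ\|^2\ge\frac1{16}$. For $1\le k\le c_1/(\lambda\epsilon)$ we have
$$\epsilon\,\Gamma(k)\le c_1+4\epsilon\log^3(1/\lambda)+4\epsilon\log^3(1/\epsilon).$$
If $c_1$ is small enough, this is less than $c_0$ throughout the stated range of $\epsilon$. ■

Some solvers add the zero function to the maximum in (2). This does not affect the runs above. The first cut is either $1-2\langle\mathbf d^+,\mathbf w\rangle$ or $\frac34(1-\langle\mathbf x_*,\mathbf w\rangle)$, and both are positive on $\|\mathbf w-\mathbf w^\circ\|\le\|\mathbf w^\circ\|$.

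The slow convergence is inherited by random training sets.

**Corollary 5** *Fix $k$, and run qp-bmrm from $\mathbf 0$ on the first $n$ terms of an i.i.d. sequence drawn from $P_\lambda$. Almost surely, for all large $n$, each of its first $k$ iterates is at least $c_0/(2\Gamma(k))$ suboptimal for the empirical objective.*

**Proof** The support is countable, so the empirical measures converge to $P_\lambda$ in total variation almost surely. Suppose that the empirical iterate $\mathbf w_t^{(n)}$ tends to $\mathbf w_t$. No atom is tied at $\mathbf w_t$, so the slope and intercept of the next cut converge by dominated convergence. By induction and strong convexity of the models, all $k$ iterates converge. The empirical objectives then satisfy $J^{(n)}(\mathbf w^{(n)}_t)-J^{(n)}(\mathbf w^*)\to J(\mathbf w_t)-J(\mathbf w^*)$. ■

### 4.2 Strong Lower Bounds for the Termination of Stabilized CPM

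On the same distribution, a stabilized method cannot stop early even when it holds the exact solution.

**Theorem 6** *On $P_\lambda$, run OCAS from $\mathbf 0$, or any stabilized CPM from $\mathbf w^*$. Then $\epsilon_k\ge c_0/\Gamma(k)$ for all $k\ge1$.*

**Proof** For OCAS we have $\tilde{\mathbf w}_1=2\mathbf w^*$, so its first line search moves the center to $\mathbf w^*$. A center at $\mathbf w^*$ never moves. Lemma 4 gives $\epsilon_k\ge\|\mathbf d_k\|^2/(2\lambda)$, which is bounded below in (8). ■

### 4.3 Weak Lower Bounds for Solving Linear SVMs using Stabilized CPM

Taking $\zeta>0$ makes $\mathbf w^\circ$ suboptimal. We choose $\zeta$ so that none of the first $k$ directions proposed by the solver is a descent direction.

**Theorem 7** *There is an absolute constant $c_2>0$ with the following property. For every $\lambda\in(0,\frac1{16}]$ and $k\ge1$ there are a point $\mathbf w^\circ$ and a finite training set satisfying* **A1**, *with $O(\log^2(2k))$ distinct examples in dimension $O(\log(2k))$, such that the following holds. For OCAS started at $\mathbf 0$, and for every stabilized CPM started at $\mathbf w^\circ$, all iterates and centers of the first $k$ steps are at least $c_2/\Gamma(k)$ suboptimal.*

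**Proof** Keep the vectors in Lemma 3(d) and replace all others by their sum. This sum has positive inner product with $\mathbf u_1,\dots,\mathbf u_k$, so the first $k$ steps of (5) are unchanged. The family is now finite and lies in $\mathbb R^d$ with $d=O(\log(2k))$.

Perturb it slightly into $\sqrt\lambda\,\mathbb Q^d$. By Lemma 3(a) and the continuity in Fact 1, the same index sets are selected up to step $k$. Properties (a)–(c) hold up to that step with $2C$ in place of $C$.

Choose rational $\ell_i$ with $M\le3C$, and put $\zeta=\theta/(\sqrt{2C}\|\mathbf u_k\|)\le\theta\|\mathbf a_1\|$. The probabilities in (6) are rational, so repeating examples gives a uniformly weighted training set. Lemma 4 applies to it up to step $k$.

We have $\Psi(\pm\mathbf d^+),\Psi(\mathbf d^-)\ge\eta^2-\|\bar{\mathbf a}\|^2>0$. For $2\le j\le k$,
$$\Psi(\mathbf d_j)=-\theta^2\frac{\langle\mathbf a_j,\mathbf u_{j-1}\rangle}{\|\mathbf u_{j-1}\|^2}-\zeta^2\ge0.$$
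By (7), the first line search of OCAS ends at $\mathbf w^\circ$, and $J\ge J(\mathbf w^\circ)$ on each ray from $\mathbf w^\circ$ in a direction $\mathbf d_j$. Inductively, the center stays at $\mathbf w^\circ$ and no iterate improves on it. On the other hand,
$$J(\mathbf w^\circ)-J(\mathbf w^\circ+\zeta\mathbf e'/\lambda)=\frac{\zeta^2}{2\lambda}\ge\frac{\theta^2}{8C^2\,\Gamma(k)}.\qquad■$$

## 5 Outlook and Conclusion

The $O(1/(\lambda\epsilon))$ bound for qp-bmrm is attained on one bounded distribution at all small accuracies, whatever subgradient rule is used. Under **A1**, accelerated dual methods train an SVM in $O(1/\sqrt{\lambda\epsilon})$ iterations [1, 5]. They are therefore separated from exact CPM under a common assumption, and the usual forms of stabilization do not close the gap.

Several questions remain. Our distribution depends on $\lambda$, and we have not optimized the constants. For stabilized methods, our strong bound concerns the stopping gap (3), and a strong bound on their primal error is open. Methods that move their center without decreasing the objective are not covered.

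# Supplementary Material

## A Concepts from Convex Analysis

We use two standard facts. Let $\mathcal A$ be a finite set of vectors, and let $\mathbf d$ be the shortest point of its convex hull.

**Fact 1** *A point $\mathbf u$ satisfying $\langle\mathbf a,\mathbf u\rangle\ge1$ for all $\mathbf a\in\mathcal A$ is the shortest such point if and only if it is a nonnegative combination of the vectors of tight constraints. In that case $\mathbf d=\mathbf u/\|\mathbf u\|^2$. The point $\mathbf d$ depends continuously on the vectors in $\mathcal A$.*

**Fact 2** *For $\Lambda>0$, the function $\frac\Lambda2\|\mathbf v\|^2-\min_{\mathbf a\in\mathcal A}\langle\mathbf a,\mathbf v\rangle$ is minimized at $\mathbf v=\mathbf d/\Lambda$, with value $-\|\mathbf d\|^2/(2\Lambda)$.*

## B Proof of Lemma 3

After three initial steps, the recursion runs in phases. Phase $m$ counts through all values of $m-1$ bits, resets them, and adds a new bit. It takes more than $2^{m-1}$ steps, during which $\|\mathbf u\|^2$ remains of order $2^m+m^3/\lambda$. All phases share the same bits, which keeps $\sum_i\|\mathbf z_i\|$ finite.

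Symbols introduced in this appendix are local to it. Throughout, $K$ is a sufficiently large absolute constant, and the constants in $O(\cdot)$ do not depend on $K$, $\lambda$ or $m$. When a point $\mathbf u$ is under discussion, an italic letter denotes the inner product of the corresponding bold vector with $\mathbf u$, as in $p_m=\langle\mathbf p_m,\mathbf u\rangle$. We call a vector positive or negative according to this value.

### B.1 The Vectors

Put $N_0=K^3/\lambda$, and for $m\ge1$ put
$$N_m=K(m^2N_0+2^m),\qquad s_m=(3/2)^m,\qquad F_m=2^m-s_m,$$
$$\omega_m=\frac{4^{-m}}K,\qquad\delta_m=\frac{\omega_m}K,\qquad\kappa_m=\frac{s_m}{N_m},\qquad\beta_m=\frac{\sqrt K}{N_m}.$$
Then $\kappa_m\le1/K$, $\beta_m\le2^{-m}/\sqrt K$, and $\sum_m\delta_mN_m=O(N_0/K)$.

Take mutually orthogonal vectors as follows:

- $\mathbf o,\mathbf o',\hat{\mathbf g}_0$, of squared norm $1/N_0$;
- for $m\ge1$, $\hat{\mathbf p}_m$ and $\hat{\mathbf r}_m$ of squared norm $1/s_m$, and $\hat{\mathbf g}_m$ of squared norm $1/N_m$.

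Set $\mathbf r_0=\mathbf o$ and $\mathbf g_0=\hat{\mathbf g}_0-\mathbf o/3$. For $m\ge1$, *block $m$* consists of

$$\begin{aligned}\mathbf p_m&=\hat{\mathbf p}_m+\delta_m(3\mathbf o-4\mathbf g_{m-1}),\\ \mathbf r_m&=\hat{\mathbf r}_m+\delta_m(3\mathbf o-4\mathbf p_m),\\ \mathbf g_m&=\hat{\mathbf g}_m-\mathbf r_m+\kappa_m\mathbf p_m+4\delta_m\mathbf o.\end{aligned}\tag{9}$$

This system is triangular, so the values of finitely many initial blocks can be prescribed freely. Define also

$$\mathbf b_m=\mathbf p_m-(1+3\omega_m)\mathbf g_m+2\omega_m\mathbf o,\qquad\mathbf D_m=\sum_{1\le j<m}F_j(4\mathbf r_{j-1}+2\mathbf g_j-\mathbf p_j),$$
$$\mathbf t_m=4\mathbf g_m+2\mathbf r_m,\qquad\mathbf f_m=20\mathbf g_m+17\mathbf r_m+\beta_m\mathbf D_m.$$

The *regular vectors* are $\mathbf g_0$ together with two further kinds:

- the *control vectors* $\mathbf p_m,\ \mathbf r_m,\ \mathbf g_m,\ \mathbf t_m-\mathbf g_m,\ \mathbf f_m-\mathbf t_m$ for $m\ge1$;
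- the *bit vectors* $(1+\omega_j)\mathbf b_j$ for $j\ge1$, and $\omega_j\mathbf b_i+\omega_i\mathbf b_j$ for $1\le i<j$.

Let
$$\mathbf h=\mathbf o-\mathbf o'+\hat{\mathbf g}_0+\sum_{m\ge1}(\hat{\mathbf g}_m+2\kappa_m\hat{\mathbf p}_m).$$
Then $\|\mathbf h\|^2=(3+\chi)/N_0$ with $0<\chi=O(1/K)$.

The family $(\mathbf z_i)$ consists of twice each regular vector, the three vectors $-\mathbf o$ and $2\mathbf o\pm3\mathbf o'$, and one more vector $\mathbf z_0$, chosen so that the whole family sums to $2K\mathbf h$. Thus $\mathbf a_1=K\mathbf h$ and $\|\mathbf a_1\|^2\le4\lambda/K<\lambda$.

Since $F_j\sum_{m>j}\beta_m\le1/\sqrt K$, every seminorm $|\cdot|$ satisfies

$$\sum_{\mathbf z\text{ regular}}|\mathbf z|\le|\mathbf g_0|+O\Big(\frac{|\mathbf o|}{\sqrt K}+\sum_{m\ge1}(|\mathbf p_m|+|\mathbf r_m|+|\mathbf g_m|)\Big).\tag{10}$$

Induction in (9) gives $\|\mathbf p_m\|,\|\mathbf r_m\|,\|\mathbf g_m\|\le2s_m^{-1/2}$. Hence $\mathbf z_0$ is well defined and $\sum_i\|\mathbf z_i\|=O(1)$.

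### B.2 Signs

Every point considered below has $o>0$. Signs are invariant under scaling, so in this subsection we normalize $o=1$.

Call block $m$ *dormant* if
$$-1\le g_{m-1}\le\tfrac23,\qquad\hat r_m=0,\qquad\hat p_m=2\hat g_m,\qquad0\le\hat g_m\le1/(Km^2).$$
With $\gamma=\hat g_m$, the definitions then give in turn

$$\begin{gathered}2\gamma+\delta_m/3\le p_m\le2\gamma+7\delta_m,\qquad2\delta_m<r_m<3\delta_m,\\ \gamma+\delta_m<g_m<\tfrac32\gamma+3\delta_m,\qquad b_m\ge2\omega_m-4\delta_m>\omega_m.\end{gathered}\tag{11}$$

In particular $p_m,r_m,g_m=O(1/(Km^2))$, and the condition on $g$ passes to block $m+1$.

At every point below, $r_j\ge-\delta_j$ for all $j\ge1$, and each non-dormant block $j$ has $r_{j-1}=1$ and $p_j-2g_j\le3$. So $4r_{j-1}+2g_j-p_j$ is at least $1$ for $j=1$, and at least $-21\delta_j$ for all $j$. Since $F_1=\frac12$, it follows that $D_m\ge0$ for every $m$. Consequently, all control vectors of a dormant block are positive.

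At every point below, each $b_j$ either equals $-\omega_j$ or exceeds $\omega_j$. Let $S$ be the set of indices of the first kind, and write $\omega(S)=\sum_{j\in S}\omega_j$. A bit vector is negative if all its indices lie in $S$, and positive otherwise. The negative bit vectors sum to $(1+\omega(S))\sum_{j\in S}\mathbf b_j$. Accordingly we define

$$\mathbf c_{m,S}=\mathbf t_m+(1+\omega(S))\sum_{j\in S}\mathbf b_j.$$

### B.3 The First Three Steps

Consider $\mathbf u=N_0(\alpha\mathbf h+\alpha'(\mathbf o+3\mathbf o'))$ with $\alpha>0$ and $\alpha'\ge0$. Its values are
$$o=\alpha+\alpha',\qquad o'=3\alpha'-\alpha,\qquad\hat g_0=\alpha,\qquad\hat p_m=2\hat g_m=2\alpha N_0/N_m,\qquad\hat r_m=0.$$
Thus all blocks are dormant.

**Step 1.** The point $\mathbf u_1$ has $\alpha=1/(K(3+\chi))$ and $\alpha'=0$. Here $g_0=2o/3$. Leaving $\mathbf z_0$ aside, the vectors $-\mathbf o$ and $2\mathbf o+3\mathbf o'$ are negative and the rest are positive. This gives $\mathbf a_2=\mathbf o+3\mathbf o'$.

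**Step 2.** Both constraints are tight when $(3+\chi)\alpha-2\alpha'=1/K$ and $-2\alpha+10\alpha'=1$. The solution is $\alpha=\frac1{13}+O(1/K)$ and $\alpha'=\frac3{26}+O(1/K)$, and it gives $\mathbf u_2$ by Fact 1. Up to $O(1/K)$, we have $o=\frac5{26}$, $o'=\frac7{26}$ and $g_0=\frac1{78}$. Now $-\mathbf o$ and $2\mathbf o-3\mathbf o'$ are the negative vectors, so $\mathbf a_3=\mathbf o-3\mathbf o'$.

**Step 3.** By Fact 1, $\mathbf u_3=N_0\mathbf o=\frac{N_0}2(\mathbf a_2+\mathbf a_3)$. Here $o=1$, $o'=0$, $g_0=-\frac13$, and all blocks are dormant. Hence $\mathbf a_4=2\mathbf g_0-\mathbf o$.

It remains to check that $\mathbf z_0$ is positive at these three points. By (10) and (11), the values of the other members of the family sum to at most $5o$. At $\mathbf u_1$ and $\mathbf u_2$ this is at most $1$, while the whole family sums to $2$. At $\mathbf u_3$ it is at most $5$, while the whole family sums to $2K$.

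We also record that $\sum_i|\langle\mathbf z_i,\mathbf u_1\rangle|=2+4/(K(3+\chi))\le3$. This completes (b).

### B.4 The Phases

We claim that $\mathbf u_4,\mathbf u_5,\dots$ run through phases $m=1,2,\dots$, as follows. Throughout phase $m$:

- $o=g_0=1$ and $o'=0$;
- each block $j<m$ has $r_j=g_j=1$ and $1\le p_j\le3.4$, so that $b_j=p_j-1-\omega_j$;
- each block $j>m$ has $\hat p_j=\hat r_j=\hat g_j=0$ and is dormant.

Block $m$ passes through the steps in the table below, where $n$ runs from $0$ to $2^{m-1}-1$. We write $n=\sum_{1\le j<m}n_j2^{j-1}$ in binary and put $S(n)=\{j:1\le j<m,\ n_j=0\}$.

| Step | $p_m$ | $r_m$ | $g_m$ | Sum of negative regular vectors |
|---|---|---|---|---|
| I | $-\delta_m$ | $\delta_m(3+4\delta_m)$ | $\delta_m(1-4\delta_m-\kappa_m)$ | $\mathbf p_m$ |
| II | $1$ | $-\delta_m$ | $5\delta_m+\kappa_m$ | $\mathbf r_m$ |
| III | $1$ | $1$ | $-1+\kappa_m+4\delta_m$ | $\mathbf f_m$ |
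| IV$_n$ | $1$ | $1$ | in $[-0.85,-0.8]$ | $\mathbf c_{m,S(n)}$ |
| V | $1$ | $1$ | $-1/4$ | $\mathbf g_m$ |

By (9), $\hat p_m=0$ in step I, $\hat r_m=0$ in steps I–II, and $\hat g_m=0$ in steps I–III. At all these points, the hatted values lie in $[0,4]$, and $\hat g_j\ge1$ for $j<m$.

**Reduction to regular vectors.** At any such point $\langle\mathbf a_1,\mathbf u\rangle\ge Km$. By (10), the members of the family other than $\mathbf z_0$ have total value $O(m)$. So $\mathbf z_0$ is positive, as are $2\mathbf o\pm3\mathbf o'$. The next vector in (5) is therefore $2\tilde{\mathbf a}-\mathbf o$, where $\tilde{\mathbf a}$ is the sum of the negative regular vectors.

The constraints from $\mathbf a_2$ and $\mathbf a_3$ imply $o\ge1$, and then $2\tilde a-o\ge1$ implies $\tilde a\ge1$. Consider the relaxed problem whose constraints are $o\ge1$, $g_0\ge1$, and $\tilde a\ge1$ for each earlier entry in the last column of the table. If a point of the above form solves it, that point is also feasible for (5), and hence solves (5). We verify the claim by induction, applying Fact 1 to the relaxed problem.

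**Earlier blocks.** For $j<m$ we have $p_j,r_j,g_j\ge1$, $t_j=6$, $f_j\ge37$ and $c_{j,S}\ge6-2\sum_i\omega_i>1$. So all constraints from earlier phases hold, and all control vectors of earlier blocks are positive.

**Coefficients.** Expand $\mathbf u$ in the orthogonal vectors and substitute (9). This writes $\mathbf u$ as a combination of $\mathbf o$, $\mathbf g_0$ and the vectors of blocks $1,\dots,m$, with coefficients

$$\begin{aligned}[\mathbf p_j]&=s_j(\hat p_j+4\delta_j\hat r_j-\hat g_j),\\ [\mathbf r_j]&=s_j\hat r_j+N_j\hat g_j,\\ [\mathbf g_j]&=N_j\hat g_j+4\delta_{j+1}s_{j+1}\hat p_{j+1},\\ [\mathbf o]&=N_0(1+\hat g_0/3)-\sum_{j=1}^m\delta_j(3s_j\hat p_j+3s_j\hat r_j+4N_j\hat g_j).\end{aligned}\tag{12}$$

Hence $[\mathbf o]\ge N_0/2$ and $[\mathbf g_0]\ge0$, and $[\mathbf r_j],[\mathbf g_j]\ge N_j$ for $1\le j<m$. These coefficients all belong to tight constraints. In block $m$ we have $[\mathbf p_m]\ge0$ and $[\mathbf r_m]\ge[\mathbf g_m]=N_m\hat g_m$.

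For $j<m$, the coefficient $[\mathbf p_j]$ is an affine function of $p_j$ alone, equal to $s_j(p_j-2+O(1/K))$ on $[1,3.4]$. So $|[\mathbf p_j]|\le2s_j$, and $[\mathbf p_j]$ vanishes at some $\bar p_j=2+O(1/K)$.

In steps I, II, III and V we set $p_j=\bar p_j$ for all $j<m$, which gives $b_j>\omega_j$. The table gives $b_m>\omega_m$ in every step.

**Steps I–III.** In block $m$, no coefficient is nonzero in step I, only $[\mathbf p_m]$ is nonzero in step II, and only $[\mathbf p_m]$ and $[\mathbf r_m]$ are nonzero in step III. In each case the corresponding constraints have already been generated and are tight, so the point is optimal.

For the signs, we use
$$t_m-g_m=3g_m+2r_m,\qquad f_m-t_m=16g_m+15r_m+\beta_mD_m,\qquad0\le\beta_mD_m\le5/\sqrt K.$$
The negative control vectors are $\mathbf p_m$ in step I, $\mathbf r_m$ in step II, and $\mathbf g_m,\ \mathbf t_m-\mathbf g_m,\ \mathbf f_m-\mathbf t_m$ in step III. All others are positive, in agreement with the table.

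**Step IV$_n$: the point.** For each $j$ with $n_j=1$, let
$$S_j=\{j\}\cup\{i\in S(n):i>j\}.$$
Given $g_m\in[-0.85,-0.8]$, we have $1-t_m\in[2.2,2.4]$. The function
$$\varphi(x)=\frac{1-t_m}{1+x}+x$$
is decreasing on $[0,\sum_i\omega_i]$, with values in $[2,2.4]$. For $j<m$ set

$$p_j=1\ \text{ if }n_j=0,\qquad p_j=1+\varphi(\omega(S_j))\ \text{ if }n_j=1.$$

Then $f_m=20g_m+17+\beta_mD_m$ is continuous in $g_m$. It is below $1$ at $-0.85$ and at least $1$ at $-0.8$. Choose $g_m$ so that $f_m=1$.

At this point $\mathbf g_m$ and $\mathbf t_m-\mathbf g_m$ are negative, and the other control vectors are positive. Also $b_j=-\omega_j$ for $j\in S(n)$, and $b_j>\omega_j$ otherwise. By Section B.2, the negative regular vectors sum to $\mathbf c_{m,S(n)}$.

**Step IV$_n$: feasibility.** For $S\subseteq\{1,\dots,m-1\}$, the constraint $c_{m,S}\ge1$ is equivalent to

$$\sum_{i\in S}(p_i-1)\ge\varphi(\omega(S)).\tag{13}$$

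Let $n'<n$, and let $j$ be the highest bit in which they differ. Then $n_j=1$ and $S(n')\supseteq S_j$. Hence
$$\sum_{i\in S(n')}(p_i-1)\ge p_j-1=\varphi(\omega(S_j))\ge\varphi(\omega(S(n'))),$$
so all constraints generated so far hold.

Each $S_j$ gives equality in (13). Its constraint has already been generated, because $S_j=S(n')$ for the number $n'<n$ obtained from $n$ by clearing bit $j$ and setting all lower bits.

**Step IV$_n$: optimality.** For $\sigma\in[\frac1{200},\frac1{50}]$ and $j<m$, put
$$\pi_j=\sigma\sqrt K\,F_j+[\mathbf p_j].$$
Since $F_i-\sum_{j<i}F_j=s_i-1$ and $\sum_{j\le i}s_j=3(s_i-1)$, we obtain

$$\pi_i-\sum_{j<i}\pi_j\ge(\sigma\sqrt K-6)(s_i-1)>0.\tag{14}$$

In particular $0<\pi_j\le\sqrt K\,2^j$. For $n_j=1$ put $\mu_j=\pi_j/(1+\omega(S_j))$, so that $\sum_j\mu_j\le N_m/\sqrt K$. Because $\hat g_m\in[0.14,0.2]$, the intermediate value theorem provides a $\sigma$ in the stated interval with
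$$20\sigma N_m+4\sum_j\mu_j=N_m\hat g_m.$$

Now consider the coefficients of the residual
$$\mathbf u-\sigma N_m\mathbf f_m-\sum_{j:n_j=1}\mu_j\mathbf c_{m,S_j}.$$

- The coefficient of $\mathbf g_m$ is zero, and that of $\mathbf p_m$ is $[\mathbf p_m]\ge0$.
- That of $\mathbf r_m$ is at least $N_m\hat g_m-17\sigma N_m-2\sum_j\mu_j\ge0$.
- For $i<m$, that of $\mathbf p_i$ is $\pi_i-\sum_{j:n_j=1,\,i\in S_j}\pi_j$. If $n_i=1$, this is zero. If $n_i=0$, it is positive by (14), and the constraint $p_i\ge1$ is tight.
- For $1\le i<m$, those of $\mathbf r_i$ and $\mathbf g_i$ are at least $N_i-\sqrt K\,2^i>0$. That of $\mathbf g_0$ is unchanged.
- That of $\mathbf o$ is at least $N_0/2-4\sigma\sqrt KF_1-2\sum_{j:n_j=1}\pi_j\,\omega(S_j)$. Since $\omega(S_j)\le\frac43\omega_j$, this is $N_0/2-O(\sqrt K)>0$.

Thus $\mathbf u$ is a nonnegative combination of vectors of tight constraints, and it is optimal.

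**Step V.** The last counter step has $S(n)=\emptyset$ and generates the constraint $t_m\ge1$. At the point of step V we have $t_m=1$, $f_m\ge12$ and $c_{m,S}\ge t_m$ for all $S$, so the point is feasible.

Subtracting $\frac14N_m\hat g_m\mathbf t_m$ from $\mathbf u$ cancels the coefficient of $\mathbf g_m$ and leaves that of $\mathbf r_m$ nonnegative. So the point is optimal. The vector $\mathbf g_m$ is negative and all other regular vectors are positive. The new constraint $g_m\ge1$ leads to step I of phase $m+1$, which completes the induction.

### B.5 The Rate

Every sign determined above is strict. Each $\mathbf a_{k+1}$ contains the term $-\mathbf o$, and $o\ge1/(4K)$ at every iterate. This proves (a).

Phase $m$ has $4+2^{m-1}$ steps. If $\mathbf u_k$ belongs to it, then $k\ge2^{m-1}$, that is, $m\le\log(2k)$. The hatted values are at most $4$ and vanish beyond block $m$, so

$$\|\mathbf u_k\|^2=O\Big(\sum_{j=0}^mN_j\Big)=O\Big(\frac{K^4m^3}\lambda+K2^m\Big)=O\Big(\frac{K^4\,\Gamma(k)}\lambda\Big).$$

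For $k\le3$ we have $\|\mathbf u_k\|^2\le N_0$. This proves (c).

Up to the end of phase $m$, only $O(m^2)$ members of the family have been negative. They lie in the span of $\mathbf o,\mathbf o',\mathbf g_0$ and the first $m$ blocks, which has dimension $3m+3$. This proves (d). Fixing $K$ and then taking $C$ large enough completes the proof. ■
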